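# The Minimax Rate of Distribution-Free Shape Estimation under Monotone Missingness at Random

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distribution of Tyler's M-estimator of shape does not depend on the generating variate of a centered elliptical law. Frahm and Jaekel showed that this property can be retained for data missing completely at random. We determine what remains of it for data that are only missing at random. The records are independent and identically distributed, the center is known, and the missingness pattern is monotone with the first variable always observed. The mechanism is unknown, except that it leaves each record complete with conditional probability at least a known $c>0$. We show that no estimator is uniformly consistent over all elliptical laws. The role of the sample size is taken by $N$, the expected number of records whose generating variate lies within a factor $e$ of that of another record. An estimator built from pairs of records has risk at most $CN^{-1/2}$, where $C$ depends only on $c$ and the dimension. It needs no density, moment or smoothness condition, and a matching minimax lower bound holds. In particular, if half of the mass of the generating variate lies in $K$ intervals of the form $[a,ea)$, the minimax risk is of order $\min\{1,\,n^{-1/2}+\sqrt K/n\}$.

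*Key words:* Distribution-free estimation, elliptical distribution, minimax rate, missing at random, shape matrix, Tyler's M-estimator, U-statistic.

## 1. Introduction

The shape matrix of a centered elliptical distribution can be estimated from the directions of the observations alone. For this reason the estimator of Tyler (1987) is equally accurate for every generating variate. Frahm and Jaekel (2009) extended it to incomplete data and showed that it stays distribution-free if values are missing completely at random (MCAR). They also explained why their method fails if values are only missing at random (MAR): passing to directions discards the lengths, on which the missingness may depend. This leaves open whether the failure belongs to the estimator or to the problem.

The later work on robust scatter estimation that is known to us does not decide this question. The generalized S-estimators of Danilov et al. (2012) and the M-estimators of Frahm et al. (2020) are shown to be consistent for elliptical data under MCAR. The likelihood method of Little (1988) allows MAR but specifies the generating distribution. Hippert-Ferrer et al. (2021) give an EM algorithm with a free scale for every record. Among general methods, inverse probability weighting (Robins et al., 1994) requires an estimate of the mechanism. Nonparametric likelihood methods avoid this (Chérief-Abdellatif and Näf, 2026; Zou et al., 2026), but they work with a density, which an elliptical law need not have.

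We answer the question for centered data with a monotone pattern, under a known lower bound $c$ on the conditional probability of a complete record. Let $N$ be the expected number of records that have a *companion*, meaning another record whose generating variate differs by at most a factor $e$. One estimator has risk $O(N^{-1/2})$ simultaneously for all generating distributions and all such mechanisms (Theorem 1). This rate is minimax over classes that prescribe the masses of the different orders of magnitude (Theorem 2). Hence exact distribution-freeness is lost under MAR, whatever the estimator. On the other hand, the rate $n^{-1/2}$ holds with a constant free of the generating distribution as long as half of its mass occupies at most $n$ orders of magnitude.

Several ingredients have precedents. Liang and Qin (2000) use pairs of records to cancel unknown selection probabilities. Randomizing the mechanism together with the data distribution is the idea behind the impossibility theorem of Robins and Ritov (1997). Mixtures that agree on cells containing a single observation are used by Robins et al. (2009). A rate of the form $n^{-1/2}+\sqrt K/n$ appears in Zeng et al. (2024) for a treatment effect that is constant over $K$ observed strata. In our problem the generating variate is unobserved and its law may be arbitrarily rough. The main step is to find a bounded estimating function of two records that is nevertheless exactly unbiased.

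Section 2 sets out the model. The estimator is constructed and analyzed in Section 3. Section 4 proves the lower bound and treats generalized elliptical distributions, and Section 5 concludes.

## 2. Elliptical Distributions with Missing Data

### 2.1. The Model

Let $d\ge2$ and
$$X=R\Lambda U,\tag{1}$$
where $U$ is uniform on the unit sphere of $\mathbb R^d$ and the generating variate $R>0$ is independent of $U$. The matrix $\Lambda$ is lower triangular with positive diagonal and $\Lambda_{11}=1$. Put $\Sigma=\Lambda\Lambda^{\mathsf T}$. The shape matrix is $\Omega=\Sigma/(\det\Sigma)^{1/d}$. The law $G$ of $\log R$ is an arbitrary probability measure on $\mathbb R$.

Write $x_{<j}=(x_1,\dots,x_{j-1})$. We observe $n\ge2$ independent copies of the record $Z=(J,X_1,\dots,X_J)$, where $J\in\{1,\dots,d\}$ and
$$\mathbb P(J\ge j\mid X)=\pi_j(X_{<j})\in[c,1],\qquad j=2,\dots,d.\tag{2}$$
The equality in (2) is the MAR assumption for a monotone pattern. The constant $c\in(0,1)$ is known, and the $\pi_j$ are unknown measurable functions.

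The loss is the affine invariant metric
$$\delta(\Omega',\Omega)=\min\{1,\ \log(l_{\max}/l_{\min})\},$$
where $l_{\max}$ and $l_{\min}$ are the extreme eigenvalues of $\Omega^{-1}\Omega'$. Throughout, $C$ and the constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $d$ and $c$, unless stated otherwise.

### 2.2. The Effective Sample Size

The expected number of records with a companion is
$$N_n(G)=n\,\mathbb P\Big(\min_{2\le i\le n}|\log R_i-\log R_1|\le1\Big).$$
By dominated convergence, $N_n(G)/n\to1$ for every fixed $G$. The convergence is not uniform in $G$. Let $g(x)=\min\{x,x^2\}$.

**Lemma 1.**

*(a) For nonnegative sequences $a$ and $\lambda$ on $\mathbb Z$,*
$$\sum_kg\big((a*\lambda)_k\big)\le2\max\{1,\|a\|_1\}^2\sum_kg(\lambda_k).$$

*(b) If disjoint intervals of length one have $G$-masses at least $p_i$, then $N_n(G)\gtrsim\sum_ig(np_i)$.*

*(c) With $p_k=G([k,k+1))$ we have $N_n(G)\asymp\sum_{k\in\mathbb Z}g(np_k)$.*

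**Proof.** The function $\varphi(x)=x^2/(1+x)$ is convex and satisfies $\varphi\le g\le2\varphi$. Also $g(sx)\le\max\{1,s\}^2g(x)$. Jensen's inequality now gives (a).

Part (b) follows from $1-(1-p)^{n-1}\gtrsim\min\{1,np\}$. For (c), a companion lies in the same or in an adjacent interval. Thus $N_n(G)\le\sum_kg(np_{k-1}+np_k+np_{k+1})$, and (a) and (b) apply. ∎

## 3. A Pairwise Estimator of Shape

Assume $n\ge4$ and split off four disjoint parts of the sample, each of size $m=\lfloor n/4\rfloor$. Part 1 standardizes the data and part 2 provides weights. Parts 3 and 4 enter the estimating equations.

### 3.1. Standardization

Let $Q_\Sigma$ be the law of $X/|X|$, which does not depend on $G$. Let $\mathcal C$ be the class of cones $\{x:x^{\mathsf T}Ax>0\}$ with $A$ symmetric. For $E\in\mathcal C$, let $\widehat P(E)$ be the fraction of records in part 1 with $J=d$ and $X\in E$. In a fixed dense sequence of positive-definite matrices, let $\widetilde\Sigma$ be the first one with
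$$\widehat P(E)\ge c\,Q_{\widetilde\Sigma}(E)-c/8\quad\text{for all }E\in\mathcal C.\tag{3}$$
If there is none, put $\widetilde\Sigma=I_d$.

**Lemma 2.** *With probability at least $1-Cn^{-1/2}$, the extreme eigenvalues of $\Sigma^{-1}\widetilde\Sigma$ have ratio at most $16/c^2$.*

**Proof.** By (2), the mean of $\widehat P(E)$ lies between $cQ_\Sigma(E)$ and $Q_\Sigma(E)$. Since $\mathcal C$ is a Vapnik–Chervonenkis class, $\widehat P$ is uniformly within $c/10$ of its mean with the stated probability (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). On this event (3) has a solution, because $\Sigma\mapsto Q_\Sigma$ is continuous in total variation. Every solution satisfies
$$cQ_{\widetilde\Sigma}(E)\le Q_\Sigma(E)+c/4.$$

Choose coordinates with $\Sigma=I_d$ and $\widetilde\Sigma=\operatorname{diag}(l_1,\dots,l_d)$, where $l_1\ge\dots\ge l_d$. For $E=\{x_1^2/l_1>x_d^2/l_d\}$ we have $Q_{\widetilde\Sigma}(E)=1/2$ and $Q_\Sigma(E)=(2/\pi)\arctan\sqrt{l_d/l_1}$. Hence $\sqrt{l_d/l_1}\ge c/4$. ∎

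Replace $X$ by $\widetilde\Lambda^{-1}X$, where $\widetilde\Lambda$ is the lower triangular Cholesky factor of $\widetilde\Sigma/\widetilde\Sigma_{11}$. This can be done for incomplete records, and it preserves (1), (2), $G$ and the loss. The final estimate is transformed back. Until Theorem 1 we condition on part 1 and assume that the event of Lemma 2 occurs.

We parametrize $\Sigma$ by $\theta=(\beta_j,s_j)_{j=2}^d$, with $\beta_j\in\mathbb R^{j-1}$ and $s_j\in\mathbb R$, through the standardized residuals
$$z_1=X_1,\qquad z_j=e^{-s_j}\big(X_j-\beta_j^{\mathsf T}X_{<j}\big).$$
At the true value $\theta^*$ we have $z=RU$. By Lemma 2, $\theta^*$ lies in a box $\Theta=[-M,M]^p$, where $p=d(d+1)/2-1$ and $M$ depends only on $d$ and $c$. The map $\theta\mapsto\Omega$ is Lipschitz on $\Theta$.

For a random function $F$ on such a box with bounded derivatives of all orders, the Sobolev embedding theorem (Adams and Fournier, 2003, Theorem 4.12) gives
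$$\mathbb E\sup_\theta|F-\mathbb EF|^2\lesssim\max_{|\alpha|\le p}\ \sup_\theta\ \operatorname{Var}\partial^\alpha F(\theta).\tag{4}$$

### 3.2. The Regression Coefficients

The coefficients $\beta_j$ can still be estimated from directions. Put $e_j=X_{<j}/|X_{<j}|$ and $w_\beta=(X_j-\beta^{\mathsf T}X_{<j})/|X_{<j}|$. Let $\hat\beta_j\in[-M,M]^{j-1}$ minimize the norm of the average, over part 3, of
$$1\{J\ge j\}\,e_j\arctan w_\beta.\tag{5}$$

**Lemma 3.** *We have $\mathbb E|\hat\beta_j-\beta_j^*|\lesssim n^{-1/2}$.*

**Proof.** Changing the sign of $U_j$ leaves $X_{<j}$ fixed and changes the sign of $w_{\beta_j^*}$. So (5) has mean zero at $\beta_j^*$. The negative Jacobian of the mean is
$$\mathbb E\frac{\pi_j(X_{<j})\,e_je_j^{\mathsf T}}{1+w_\beta^2}\ \succeq\ c\,\mathbb E\frac{e_je_j^{\mathsf T}}{1+w_\beta^2}.$$
The right-hand side is positive-definite, free of $G$, and continuous in $(\beta,\theta^*)$. By compactness, the mean of (5) has norm $\gtrsim|\beta-\beta_j^*|$. The function (5) and its derivatives are bounded. By (4), the expected uniform distance between its average and its mean is $O(n^{-1/2})$, and the claim follows. ∎

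### 3.3. The Scale Parameters

#### 3.3.1. The Estimating Function

The difficulty lies in the $d-1$ parameters $s_j$. At a given value of $X_{<j}$, selection multiplies the law of $z_j$ by an unknown factor, so two moments of this law are observed up to a common constant. The same two moments are functionals of $G$, and they can be estimated from the first component of another record. At the true scale the two vectors of moments are proportional, and their determinant vanishes.

Fix $j\in\{2,\dots,d\}$. The following facts about the uniform distribution on the sphere are standard (Fang et al., 1990, Ch. 2). The variable $T=-\log|U_{<j}|$ has density
$$\kappa(t)\propto e^{-(j-1)t}(1-e^{-2t})^{(d-j-1)/2},\qquad t>0.\tag{6}$$
Further,
$$v^*:=U_j/|U_{<j}|=\xi\sqrt{e^{2T}-1},$$
where $\xi$ is the first component of a uniform unit vector in $\mathbb R^{d-j+1}$. The variables $T$, $\xi$ and $U_{<j}/|U_{<j}|$ are independent. For a bounded function $A$ define
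$$[A](t)=\kappa(t)\,\mathbb EA\big(\xi\sqrt{e^{2t}-1}\big)\quad(t>0),\qquad [A](t)=0\quad(t\le0).$$

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. For a constant $\eta>0$, to be chosen in Proposition 1, let
$$A_0(v)=\chi(|v|/\eta),\qquad A_1(v)=A_0(v)\,\frac{v^2}{1+v^2}.$$
The cutoff removes the singularity of $\kappa$ at zero. For $j=d$ this is the inverse square root singularity of Wicksell (1925).

**Lemma 4.** *There are smooth real functions $B_0$ and $B_1$, depending only on $d$, $j$ and $\eta$, such that*
$$\mathbb EB_i(t+\log|U_1|)=[A_i](t)\quad\text{for all }t\in\mathbb R.$$
*These functions and each of their derivatives are bounded by a multiple of $e^{-3|t|/4}$.*

**Proof.** We use Fourier deconvolution, as in Stefanski and Carroll (1990). The function $a=[A_i]$ vanishes for $t\le\frac12\log(1+\eta^2)$. All functions $(v\,d/dv)^kA_i$ are bounded. By (6), $a$ is therefore smooth and each derivative is bounded by a multiple of $e^{-|t|}$. So $\hat a(y)=\int e^{-\mathrm iyt}a(t)\,dt$ is analytic for $|\operatorname{Im}y|<1$, and it decays faster than any power on $|\operatorname{Im}y|\le3/4$.

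On the latter strip the function
$$\gamma(y)=\mathbb E|U_1|^{\mathrm iy}=\frac{\Gamma(d/2)\,\Gamma((1+\mathrm iy)/2)}{\sqrt\pi\,\Gamma((d+\mathrm iy)/2)}$$
is analytic and has no zeros. By Stirling's formula, $1/\gamma$ grows at most polynomially there. Set
$$B_i(t)=\frac1{2\pi}\int_{\mathbb R}e^{\mathrm iyt}\,\frac{\hat a(y)}{\gamma(y)}\,dy.$$
Fourier inversion gives the identity. Moving the contour to $\operatorname{Im}y=\pm3/4$ gives the bounds. ∎

An order of magnitude with many records would contribute too many pairs. To correct for this, define the weight $\omega$ from part 2 by
$$\frac1{\omega(u)}=1+\sum_{i\in\text{part }2}\exp\Big(-\tfrac18\big|u-\log|X_{i1}|\big|\Big).$$
For a record $Z$ and a number $x'\ne0$, put $v=z_j/|z_{<j}|$ and $t=\log(|x'|/|z_{<j}|)$. Define
$$H_j(Z,x';\theta)=1\{J\ge j\}\,\omega(\log|X_{<j}|)\,\big\{A_1(v)B_0(t)-A_0(v)B_1(t)\big\}$$
and
$$S_j(\theta)=\sum_{i\in\text{part }3}\ \sum_{l\in\text{part }4}H_j(Z_i,X_{l1};\theta).$$

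The statistic $S_j$ involves only $\beta_2,\dots,\beta_j$ and $s_2,\dots,s_j$. For $j=2,\dots,d$ in turn, insert the estimates already obtained and let $\hat s_j$ minimize $|S_j|$ over $[-M,M]$. This defines $\hat\theta$ and hence the estimator $\widehat\Omega$.

#### 3.3.2. Mean and Variance

In this subsection we also condition on part 2, so that $\omega$ is fixed. Put
$$\lambda_k=m\,G([k,k+1)),\qquad\bar\lambda(u)=\sum_k\lambda_ke^{-|u-k|/2},\qquad\mathcal I=\sum_k\omega(k)\lambda_k^2.$$
The functions $\log\omega$ and $\log\bar\lambda$ are Lipschitz with constants $1/8$ and $1/2$. The Cauchy–Schwarz inequality gives $\bar\lambda(k)^2\lesssim\sum_l\lambda_l^2e^{-|k-l|/2}$, and so
$$\sum_k\omega(k)\bar\lambda(k)^2\lesssim\mathcal I.\tag{7}$$

**Proposition 1.** *Let $\Psi(h)$ be the mean of $S_j$ when $s_j=s_j^*-h$ and all other parameters are at their true values. Then $\Psi(0)=0$. One can choose $\eta$, depending only on $d$ and $c$, such that $\Psi'(h)\gtrsim\mathcal I$ for $|h|\le2M$.*

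**Proof.** At these parameter values, $v=e^hv^*$ and $\log|z_{<j}|=\log R-T$. Write $A^h(v)=A(e^hv)$ and
$$F_A(u)=\int[A](\tau-u)\,G(d\tau).$$
Let $w(u)$ be the average of $\pi_j(X_{<j})\,\omega(\log|X_{<j}|)$ over the sphere $|z_{<j}|=e^u$. By (2), $w\asymp\omega$. The direction of $z_{<j}$ is independent of $(R,T,\xi)$. Hence, for bounded $A$ and $b$,
$$\mathbb E\big[1\{J\ge j\}\,\omega(\log|X_{<j}|)\,A(v^*)\,b(\log|z_{<j}|)\big]=\int w(u)F_A(u)b(u)\,du.$$
Since $\log|X_1|=\log R+\log|U_1|$, Lemma 4 gives $\mathbb EB_i(\log|X_1|-u)=F_{A_i}(u)$. Therefore
$$\Psi(h)=m^2\int w\,\big(F_{A_1^h}F_{A_0}-F_{A_0^h}F_{A_1}\big)\,du,$$
which vanishes at $h=0$. With $\dot A(v)=vA'(v)$,
$$\Psi'(h)=m^2\int wF_{\dot A_1^h}F_{A_0}\,du-m^2\int wF_{\dot A_0^h}F_{A_1}\,du.\tag{8}$$

In the rest of the proof we take $\eta\le e^{-2M}/4$, and the implied constants do not depend on $\eta$. We have
$$\dot A_1(v)\ge A_0(v)\frac{2v^2}{(1+v^2)^2},\qquad0\le\dot A_0(v)\lesssim1\{|v|\le2\eta\}.$$
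Restricting to $|\xi|\ge1/2$ shows that $[\dot A_1^h]\gtrsim1$ and $[A_0]\gtrsim1$ on $[1,3]$. So $mF_{\dot A_1^h}$ and $mF_{A_0}$ are both $\gtrsim\lambda_k$ on $[k-2,k-1]$. The first term in (8) is thus $\gtrsim\mathcal I$.

For the second term, $|\xi|\le1$ and (6) give
$$[A_1](t)\le\kappa(t)(1-e^{-2t})\lesssim e^{-t},\qquad t>0.$$
Hence $mF_{A_1}\lesssim\bar\lambda$. As $\log(\omega\bar\lambda)$ is Lipschitz with constant $5/8$, the second term is
$$\begin{aligned}
&\lesssim m\iint[\dot A_0^h](t)\,\omega(\tau-t)\bar\lambda(\tau-t)\,dt\,G(d\tau)\\
&\lesssim\sum_k\lambda_k\,\omega(k)\bar\lambda(k)\cdot\mathbb E\Big[e^{5T/8}\,1\{|v^*|\le2\eta e^{2M}\}\Big].
\end{aligned}$$
The sum is $\lesssim\mathcal I$ by (7). The expectation does not involve $G$ or the mechanism, and it tends to zero with $\eta$ by dominated convergence. For small $\eta$ the second term in (8) is at most half of the first. ∎

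From now on $\eta$ is fixed at such a value.

**Proposition 2.** *Let $\mathcal V=\sum_k\omega(k)^2\{\bar\lambda(k)^2+\bar\lambda(k)^3\}$. Then*
$$\sup_\Theta|\nabla\,\mathbb ES_j|\lesssim\mathcal I\qquad\text{and}\qquad\mathbb E\sup_\Theta|S_j-\mathbb ES_j|^2\lesssim\mathcal V.$$

**Proof.** Let $X'$ be a copy of $X$ that is independent of $Z$. Put $u=\log R-T$ and $u'=\log|X_1'|$. On $\Theta$, both $\log|X_{<j}|$ and $\log|z_{<j}|$ differ from $u$ by $O(1)$. The $\theta$-derivatives of $\log|z_{<j}|$ are $O(1)$ and those of $v$ are $O(1+|v|)$. Also $A_i^{(k)}(v)=O((1+|v|)^{-k})$. By Lemma 4, every $H=\partial^\alpha H_j$ with $|\alpha|\le p$ satisfies
$$|H|\lesssim\omega(u)\,e^{-3|u-u'|/4}.$$

Both $T$ and $-\log|U_1|$ have tails $O(e^{-t})$. So each of $u$ and $u'$ falls in $[k,k+1)$ with probability $\lesssim\bar\lambda(k)/m$. Since $5/8<3/4$, summing over $k$ gives
$$m\,\mathbb E(|H|\mid Z)\lesssim\omega(u)\bar\lambda(u),\qquad m\,\mathbb E(|H|\mid X_1')\lesssim\omega(u')\bar\lambda(u').$$
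It follows that $m^2\mathbb E|H|\lesssim\sum_k\omega(k)\bar\lambda(k)^2$, and (7) proves the first claim.

Two summands of $S_j$ are independent unless they share a record. Consequently
$$\operatorname{Var}\partial^\alpha S_j\le m^2\,\mathbb EH^2+m^3\,\mathbb E\{\mathbb E(H\mid Z)^2\}+m^3\,\mathbb E\{\mathbb E(H\mid X_1')^2\}\lesssim\mathcal V.$$
Now apply (4). ∎

### 3.4. The Risk of the Estimator

**Theorem 1.** *For every $n\ge4$, every $\Sigma$, every $G$ and every mechanism satisfying (2),*
$$\mathbb E\,\delta(\widehat\Omega,\Omega)\le\frac{C}{\sqrt{N_n(G)}},$$
*where $C$ depends only on $d$ and $c$. In particular, $\limsup_n\sqrt n\,\mathbb E\,\delta(\widehat\Omega,\Omega)\le C$ for every fixed $G$.*

**Proof.** Let $N=\sum_kg(\lambda_k)$. By Lemma 1, $N\asymp N_n(G)\le n$. Since $\delta\le1$, we may assume $N\ge1$ and disregard the exceptional event of Lemma 2.

Let $E_j=\sup_\Theta|S_j-\mathbb ES_j|$, with the mean taken conditionally on parts 1 and 2. Let $\epsilon_j$ be the total error of the estimates inserted into $S_j$. By Proposition 2, the resulting function of $s_j$ is uniformly within $E_j+C\mathcal I\epsilon_j$ of $\Psi(s_j^*-s_j)$. Comparing its absolute values at $\hat s_j$ and $s_j^*$ and using Proposition 1, we get
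$$|\hat s_j-s_j^*|\lesssim E_j/\mathcal I+\epsilon_j.$$
Induction on $j$, Lemma 3 and Proposition 2 yield
$$\mathbb E|\hat\theta-\theta^*|\lesssim n^{-1/2}+\mathbb E\big(\sqrt{\mathcal V}/\mathcal I\big).\tag{9}$$

It remains to average over part 2. The variable $W_k=1/\omega(k)-1$ is a sum of independent terms in $[0,1]$. Its mean satisfies
$$\nu_k\asymp\sum_l\lambda_le^{-|k-l|/8}\ge\bar\lambda(k).$$
Chernoff's inequality gives $\mathbb P(W_k<\nu_k/2)\le e^{-\nu_k/8}$, so that $\mathbb E\,\omega(k)^2\lesssim(1+\bar\lambda(k))^{-2}$. By Lemma 1(a),
$$\mathbb E\mathcal V\lesssim\sum_kg(\bar\lambda(k))\lesssim N.$$

Next put $x_k=\min\{1,\lambda_k\}$ and $D=\sum_kx_k^2(1+W_k)$. The Cauchy–Schwarz inequality gives
$$N^2=\Big(\sum_k\lambda_kx_k\Big)^2\le\mathcal ID.$$
We have $x_k^2\le g(\lambda_k)$ and $x_k^2\lambda_l\le g(\lambda_k)+g(\lambda_l)$, whence $\mathbb ED\lesssim N$. Moreover, $\sum_kx_k^2W_k$ is a sum over part 2 of independent, nonnegative and uniformly bounded terms. Thus $\operatorname{Var}D\lesssim N$ and $\mathbb ED^2\lesssim N^2$. We conclude that
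$$\mathbb E\big(\sqrt{\mathcal V}/\mathcal I\big)\le N^{-2}\sqrt{\mathbb E\mathcal V\;\mathbb ED^2}\lesssim N^{-1/2}.$$
Together with (9), this proves the theorem. ∎

The effective sample size can be estimated from the first components. Let $\widehat N$ be the number of records that share their value of $\lfloor\log|X_1|\rfloor$ with another record. This gives confidence sets whose level is guaranteed for all generating distributions.

**Corollary 1.** *For $\alpha\in(0,1)$ there is a constant $C_\alpha$, depending only on $\alpha$, $d$ and $c$, such that under the assumptions of Theorem 1*
$$\mathbb P\big\{\delta(\widehat\Omega,\Omega)\le C_\alpha\widehat N^{-1/2}\big\}\ge1-\alpha.$$
*Moreover, $\widehat N\gtrsim N_n(G)$ with probability at least $1-C/N_n(G)$.*

**Proof.** Let $q_k=\mathbb P(\lfloor\log|X_1|\rfloor=k)$ and $p_k=G([k,k+1))$. Then $q_k\lesssim\sum_lp_le^{-|k-l|}$ and $p_k\lesssim q_{k-1}+q_k$. Lemma 1 gives
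$$\mathbb E\widehat N\asymp\sum_kg(nq_k)\asymp N_n(G).$$
The first claim follows from Markov's inequality, applied to $\widehat N$ and to $\delta(\widehat\Omega,\Omega)$.

Deleting a record lowers $\widehat N$ by at most two, and only if that record is counted. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives $\operatorname{Var}\widehat N\le4\,\mathbb E\widehat N$. Chebyshev's inequality proves the second claim. ∎

## 4. Lower Bounds

In this section only the last component can be missing. Write $Y=X_{<d}$ and $c_1=(1+c)/2$. Let $\Lambda_h=\operatorname{diag}(1,\dots,1,e^h)$, and let $\Omega_h$ be the corresponding shape matrix. For $0\le h\le1/2$ we have $\delta(\Omega_0,\Omega_h)=2h$.

We use the usual two-point argument. Suppose that two priors, concentrated on the shapes $\Omega_0$ and $\Omega_h$, induce laws of the sample at total variation distance $\varepsilon$. By the triangle inequality, the two Bayes risks of any estimator then sum to at least $2h(1-\varepsilon)$.

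### 4.1. A Record without a Companion

The next lemma shows that a single record can carry no information about $h$, provided that its order of magnitude is random and the mechanism is adapted to it.

**Lemma 5.** *There are a constant $h_0\in(0,1/2]$ depending only on $d$ and $c$, a probability density $\rho$ on $\mathbb R$, and functions $\pi_{h,t}:\mathbb R^{d-1}\to[c,1]$ with the following properties. Let $P_{h,t}$ be the law of a record when $\Lambda=\Lambda_h$, $\pi_d=\pi_{h,t}$, and $\log R$ has density $\tau\mapsto e^{-2|\tau-t|}$. Then for $0\le h\le h_0$:*

*(a) the mixture $\int P_{h,t}\,\rho(t)\,dt$ does not depend on $h$;*

*(b) the squared Hellinger distance between $P_{h,t}$ and $P_{0,t}$ is $O(h^2)$, uniformly in $t$.*

**Proof.** For a function $b$ that is bounded together with its first two derivatives,
$$\int e^{-2|\tau-t|}\big\{b(t)-\tfrac14b''(t)\big\}\,dt=b(\tau).\tag{10}$$
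Let $f(\tau)=1/(\pi\cosh\tau)$ and $\rho=f-f''/4$. Each derivative of $f$ is bounded by a multiple of $f$, and $|f''|\le f$. So $\rho$ is a probability density and $\rho\ge3f/4$.

Let $\zeta$ be a smooth function on $\mathbb R$, bounded together with its derivatives, with $\zeta(s)=1-e^{-2s}$ for $s\ge0$. For small $h$ define
$$\ell(u,\tau)=\tfrac12\log\{1+(e^{2h}-1)\zeta(\tau-u)\},\qquad b_h(u,\tau)=e^{h-d\,\ell(u,\tau)}f\big(\tau+\ell(u,\tau)\big),$$
and
$$\pi_{h,t}(y)=c_1\,\frac{(b_h-\frac14\partial_\tau^2b_h)(\log|y|,t)}{\rho(t)}\quad(y\neq0),\qquad\pi_{h,t}(0)=c_1.$$
The function $\ell$ and its first two $\tau$-derivatives are $O(h)$. Hence $b_h-f$ and its first two $\tau$-derivatives are $O(hf)$. It follows that $\pi_{h,t}=c_1+O(h)$ uniformly, which lies in $[c,1]$ for small $h$.

For $x=(y,x_d)$ put $r_h^2=|y|^2+e^{-2h}x_d^2$, $\tau=\log r_h$ and $u=\log|y|$. Given $t$, the density of $X$ is
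$$C_d\,e^{-h}r_h^{-d}e^{-2|\tau-t|},\tag{11}$$
where $1/C_d$ is the area of the unit sphere. A direct calculation gives $\log r_0=\tau+\ell(u,\tau)$. By (10), the complete records have the mixture subdensity
$$c_1C_d\,e^{-h}r_h^{-d}\,b_h(u,\tau)=c_1C_d\,r_0^{-d}f(\log r_0).$$
This is free of $h$. The marginal law of $Y$ is also free of $h$, and by subtraction so is the subdensity of the incomplete records. This proves (a).

Since $|\log r_h-\log r_0|\le h$, the density (11) differs from its value at $h=0$ by a factor $1+O(h)$. The same is true of $\pi_{h,t}$ and of $1-\pi_{h,t}$. This proves (b). ∎

### 4.2. The Minimax Rate

For a class $\mathcal G$ of laws of $\log R$, let
$$r_n(\mathcal G)=\inf_{\widetilde\Omega}\ \sup\ \mathbb E\,\delta(\widetilde\Omega,\Omega).$$
The infimum is over all estimators. The supremum is over all $\Sigma$, all $G\in\mathcal G$ and all mechanisms satisfying (2).

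**Theorem 2.** *Let $K\ge0$, and let $p_1,\dots,p_K>0$ have sum at most $1/2$. Let $\mathcal G$ consist of all $G$ for which there are disjoint intervals $I_1,\dots,I_K$ of length one with $G(I_i)\ge p_i$. Then for all $n\ge2$,*
$$r_n(\mathcal G)\asymp\Big(1+\sum_{i=1}^K\min\{np_i,\,n^2p_i^2\}\Big)^{-1/2},$$
*with constants depending only on $d$ and $c$. For $n\ge4$ the rate is attained by $\widehat\Omega$, which does not use the $p_i$.*

**Proof.** The upper bound follows from Theorem 1, Lemma 1(b) and $\delta\le1$.

For the lower bound put $N=\sum_ig(np_i)$. Take $K$ blocks with masses $q_i=2p_i$, and divide the remaining mass equally among $n^2$ further blocks. Then $\sum_ig(nq_i)\le4N+1$.

We first consider an auxiliary experiment. Draw independent $t_i\sim\rho$, one for each block. Every record chooses block $i$ with probability $q_i$ and is then drawn from $P_{h,t_i}$. The block labels are observed and the $t_i$ are not.

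Given the labels, the blocks are independent. Let $n_i$ be their sizes. By Lemma 5(a), a block with $n_i\le1$ has the same law under $h$ as under $0$. The squared Hellinger distance is jointly convex and is subadditive over products. By Lemma 5(b), any other block therefore contributes $O(n_ih^2)$. So the squared Hellinger distance between the two laws of the auxiliary sample is
$$\lesssim h^2\sum_i\mathbb E\big[n_i1\{n_i\ge2\}\big]\le h^2\sum_ig(nq_i)\le h^2(4N+1).$$
Let $h$ be a sufficiently small multiple of $(1+N)^{-1/2}$. Then the total variation distance is at most $1/4$.

We now embed this experiment in our model. For large $L$, let $G$ have density
$$\sum_iq_i\,e^{-2|\tau-2iL-t_i|}.$$
Put $\pi_d(y)=\pi_{h,t_i}(e^{-2iL}y)$ if $|\log|y|-2iL|<L$ for a block $i$, and $\pi_d(y)=c_1$ otherwise. For every value of $(t_i)$ this mechanism satisfies (2).

Multiply the auxiliary records of block $i$ by $e^{2iL}$ and forget the labels. The result can be coupled to coincide with a sample from this model, unless some auxiliary record has $|\log|Y||\ge L$. Further, $G\in\mathcal G$ whenever all $|t_i|<L-1$, because the unit interval centered at $2iL+t_i$ has mass at least $(1-e^{-1})q_i\ge p_i$ for $i\le K$.

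Both exceptional events have probability tending to zero as $L\to\infty$. The two-point argument gives $r_n(\mathcal G)\ge3h/4$. ∎

**Corollary 2.**

*(a) If $\mathcal G$ is the class of all laws, then $r_n(\mathcal G)\gtrsim1$ for every $n\ge2$. Thus no estimator of shape is uniformly consistent under (1) and (2).*

*(b) Let $\mathcal G_K$ be the class of laws that give mass at least $1/2$ to a union of $K\ge1$ disjoint intervals of length one. Then*
$$r_n(\mathcal G_K)\asymp\min\Big\{1,\ \frac1{\sqrt n}+\frac{\sqrt K}n\Big\}.$$

**Proof.** Part (a) is Theorem 2 with $K=0$. The lower bound in (b) is the case $p_i=1/(2K)$. For $G\in\mathcal G_K$, Lemma 1(b) and Jensen's inequality for $\varphi$ give
$$N_n(G)\gtrsim Kg\big(n/(2K)\big)\asymp\min\{n,n^2/K\}.$$
The upper bound now follows from Theorem 1 and $\delta\le1$. ∎

So the parametric rate holds over $\mathcal G_K$ if and only if $K=O(n)$, and uniform consistency is possible if and only if $K=o(n^2)$. Under MCAR the value of $K$ plays no role.

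### 4.3. Generalized Elliptical Distributions

Frahm and Jaekel (2009) allow $R$ in (1) to depend on $U$, which costs nothing under MCAR. Under MAR their larger class admits no analogue of Theorem 1, even if a fixed share of the records has the same order of magnitude. The argument follows Robins and Ritov (1997).

**Proposition 3.** *Let $R>0$ in (1) be allowed to depend on $U$, subject to $\mathbb P(1\le R<e)\ge\mathbb P(|U_{<d}|\ge2/e)$. Under (2), the minimax risk is $\gtrsim1$ for every $n$.*

**Proof.** Let $\psi_h$ be the density of $V=\Lambda_hU/|\Lambda_hU|$ on the sphere. Then
$$a_h(v):=c_1\frac{\psi_0(v)}{\psi_h(v)}=c_1e^h\big(1-v_d^2+e^{-2h}v_d^2\big)^{d/2}$$
lies in $[c,1]$ for a sufficiently small constant $h>0$.

Divide $[1,2)$ into $L$ equal intervals. In each of them mark one of the two halves, independently and at random. Put $\pi_d(y)=1$ if $|y|$ lies in a marked half, and $\pi_d(y)=c$ otherwise.

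Given $U$, choose an interval uniformly. Choose its marked half with probability $(a_h(V)-c)/(1-c)$, and its other half otherwise. Draw $|Y|$ uniformly from the chosen half and set $R=|Y|/|U_{<d}|$. The constraint on $R$ holds, and $\mathbb P(J=d\mid V)=a_h(V)$.

With probability at least $1-n^2/L$, no two records choose the same interval. Up to this error we may give every record its own independent marking. Then $|Y|$ is uniform on $[1,2)$ and independent of $(V,J)$. For complete records, $V$ has subdensity $c_1\psi_0$. For incomplete records $Y/|Y|$ is uniform, since $a_h(V)$ depends only on $|U_d|$. The law of a record is thus the same under $h$ as under $0$. Letting $L\to\infty$, the two-point argument completes the proof. ∎

## 5. Conclusion

Under MCAR every record with at least two observed components is informative about shape, regardless of its length. Under monotone MAR, in the least favorable case, only records with a companion of comparable length are informative about the scale parameters. Pairs suffice, and the minimax risk is the inverse square root of the expected number of records with a companion. No estimator is distribution-free and consistent in the uniform sense of Tyler's. However, the pairwise estimator has an asymptotic risk bound of order $n^{-1/2}$ with one constant for all generating distributions.

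The lower bounds remain valid for any larger class of mechanisms, including non-monotone ones. The upper bound uses the monotone pattern, the known center and the known constant $c$. We have not optimized its dependence on $d$ and $c$, and the minimax rate for non-monotone patterns remains open.
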